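# Dual Ascent in Lipschitz Convex Games Is Asymptotically Optimal up to the Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the regret bound of Shalev-Shwartz and Singer for convex repeated games can be improved. Fix a compact convex set in $\mathbb R^n$ whose diameter in some norm is $D$, allow all losses that are convex and 1-Lipschitz in that norm, and let the known number of trials $T$ tend to infinity. Let $B\sqrt T$ be their bound with the best complexity function. We prove that every learner has worst-case regret at least $(\max\{B-\sqrt6D,\ B/\sqrt2\}-o(1))\sqrt T$. The bound therefore has the optimal leading constant in every family of games with $B/D\to\infty$. The best previous general comparison lost an unspecified constant factor. We also construct games with arbitrarily large $B/D$ in which every instance of their algorithm exceeds the minimax regret by $0.11D\sqrt T$. For bounded regret guarantees that depend on the competitor, with the step size tuned to the competitor, the worst-case additive loss has order $D\sqrt{T\ln(P/D)}$ at level $P\sqrt T$, as $P/D\to\infty$.

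## 1 Introduction

Shalev-Shwartz and Singer [1] gave a template for playing convex repeated games. The learner fixes a complexity function $f$ and increases a Fenchel dual objective on each trial. If $f$ is 1-strongly convex and the losses are 1-Lipschitz, a suitable step size gives regret at most $\sqrt{2T\sup f}$. The choice of $f$ is left to the user. The natural measure of the framework is therefore the constant $B=\inf_f\sqrt{2\sup f}$, which should be compared with the constant $V$ of the minimax regret $(V+o(1))\sqrt T$.

There is a clear reason to expect a gap. A minimax learner changes its behavior as the end of the game approaches, whereas the template uses one function throughout. On an interval this already costs a factor of $\sqrt{\pi/2}$. For general symmetric games, $B/V$ is known to be bounded by an unspecified universal constant [3].

In this paper we show that the loss is additive, and that it has the order of the regret in a one-dimensional game. For every compact convex set of diameter $D$, in every dimension and every norm,
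$$V\ \le\ B\ \le\ \min\{V+\sqrt6\,D,\ \sqrt2\,V\}.$$
The proof merges the minimax potentials for all horizons into a single function with bounded Hessian. The merge is a soft maximum whose temperature grows with the horizon. We also show that $B$ is the true asymptotic regret constant of the template, and that a term of order $D$ is necessary however large $V/D$ is.

We fix notation in Sec. 2 and define the game in Sec. 3. The main construction is in Sec. 4, and Sec. 5 derives the lower bounds. Sec. 6 treats guarantees that depend on the competitor, and Sec. 7 gives the matching examples. Earlier work is discussed in Sec. 8. Two technical proofs are deferred to the appendix.

## 2 Mathematical Background

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. Let $\Omega$ be a compact convex set with diameter $D>0$ in $\|\cdot\|_*$ and support function $h(x)=\max_{\omega\in\Omega}\langle\omega,x\rangle$. We write $[a]_+=\max\{a,0\}$, and $\gamma$ denotes a standard normal variable.

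Let $\mathcal C$ be the class of convex functions $F:\mathbb R^n\to\mathbb R$ whose sub-gradients all lie in $\Omega$. For convex $F$, this is equivalent to $F(x)-F(x')\le h(x-x')$ for all $x,x'$. We call $F$ *$s$-smooth* if it is twice continuously differentiable and $\langle\lambda,\nabla^2F(x)\lambda\rangle\le s\|\lambda\|^2$ for all $x,\lambda$. Convolution with a centered Gaussian preserves $\mathcal C$ and does not decrease $F$. It changes $F$ by a uniformly small amount when the variance is small.

A *complexity function* is a closed convex $f:\Omega\to\mathbb R$ with $\inf f=0$ whose conjugate $f^*(x)=\sup_{\omega\in\Omega}(\langle\omega,x\rangle-f(\omega))$ is differentiable. We call $f$ *normalized* if $f^*$ is 1-smooth, as in [1, Thm. 2]. Define
$$B=\inf\left\{\sqrt{2\sup\nolimits_\Omega f}\ :\ f\text{ normalized}\right\}.$$
By the duality of smoothness and strong convexity, together with Gaussian smoothing, $B^2/2$ is also the smallest range of a 1-strongly convex function on $(\Omega,\|\cdot\|_*)$.

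Suppose that $F\in\mathcal C$ is 1-smooth and $h-F$ is bounded above. Then $F^*+F(0)$ is a normalized complexity function, with supremum $F(0)+\sup(h-F)$. Applying this to $sF(\cdot/s)$ gives, for every $s$-smooth $F\in\mathcal C$ with $s>0$,
$$B^2\le 2s\,\big(F(0)+\sup(h-F)\big).\tag{1}$$

## 3 Convex Repeated Games and the Template

On trial $t\le T$ the learner, who knows $T$, predicts $\omega_t\in\Omega$. The environment responds with a convex loss $\ell_t:\mathbb R^n\to\mathbb R_+$ with infimum zero and sub-gradients of norm at most one. We use the cumulative regret $\mathrm{Reg}_T(\omega)=\sum_t(\ell_t(\omega_t)-\ell_t(\omega))$.

We say that the environment *plays* $\lambda$, where $0<\|\lambda\|\le1$, if it chooses $\ell(\omega)=[b-\langle\omega,\lambda\rangle]_+$ with $b>h(\lambda)$. This loss is affine on $\Omega$. Playing $0$ means choosing $\ell=0$.

The template of [1] takes a complexity function $f$ and a scalar $c>0$. It maintains dual vectors $\mu_1,\dots,\mu_T$, initially zero, with objective
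$$\mathcal D=-f^*\Big(\sum_i\mu_i\Big)-c\sum_i\ell_i^*(-\mu_i/c).$$
Conjugates and sub-gradients of losses are taken on $\mathbb R^n$, as in the hinge-loss examples of [1]. The prediction is $\omega_t=\nabla f^*(\sum_i\mu_i)$. The basic update sets $\mu_t$ to $-c$ times a sub-gradient of $\ell_t$ at $\omega_t$. The template permits any change to $\mu_1,\dots,\mu_t$ that makes $\mathcal D$ at least as large as the basic update does. For normalized $f$, Theorem 1 of [1] gives
$$\mathrm{Reg}_T(\omega)\le f(\omega)/c+cT/2\qquad\text{for all }\omega\in\Omega.\tag{2}$$
The infimum of the right-hand side over $c$ is $\sqrt{2f(\omega)T}$.

To describe unrestricted learners, call $X_t=\int_0^t\lambda_s\,dW_s$, $t\in[0,1]$, a *simple martingale* if $W$ is a scalar Brownian motion, $\|\lambda_s\|\le1$, and $\lambda$ is adapted and constant between finitely many deterministic times. For $\psi\in\mathcal C$, let $\mathcal V(\psi)=\sup_X\mathbb E\psi(X_1)$. If the unit ball is a polytope, backward induction and convexity allow us to restrict $\lambda$ to its vertices. Put $V=\mathcal V(h)$.

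**Lemma 1**

*(a) Let $P:\Omega\to\mathbb R_+$ be bounded and let $h_P(x)=\sup_\omega(\langle\omega,x\rangle-P(\omega))$. The minimax value of $\sup_\omega(\mathrm{Reg}_T(\omega)/\sqrt T-P(\omega))$ converges to $\mathcal V(h_P)$. In particular, the minimax regret is $(V+o(1))\sqrt T$.*

*(b) There are infinitely differentiable functions $\phi\in\mathcal C$, with $\phi\ge h$ and $\phi(0)$ arbitrarily close to $V$, such that*
$$\langle\lambda,\nabla^2\phi(x)\lambda\rangle\le\phi(x)-\langle x,\nabla\phi(x)\rangle\qquad\text{for all }x\text{ and }\|\lambda\|\le1.\tag{3}$$

The proof is a central limit argument and appears in Appendix A.

## 4 From a Minimax Potential to a Complexity Function

The function $\rho\phi(x/\rho)$ is the potential for a game with remaining time $\rho^2$. It is tempting to remove the horizon by taking $\sup_\rho(\rho\phi(x/\rho)-\rho^2/2)$. This has the desired value $\phi(0)^2/2$ at the origin, but it need not be smooth. The next lemma shows that a soft maximum, with temperature proportional to $\rho$, restores smoothness at little cost.

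**Lemma 2** *Let $\phi\in\mathcal C$ be twice continuously differentiable and satisfy $\phi\ge h$ and Eq. (3). Put $v=\phi(0)$ and $C=\sqrt6D$. Then there is a 1-smooth $F\in\mathcal C$ with*
$$C^2/2\ \le\ F-h\ \le\ (v+C)^2/2 .$$

**Proof** Let $\kappa=\sqrt{2/3}\,D$, so that $C=3\kappa/2+D^2/\kappa$. For $\rho>0$ define
$$U(x,\rho)=\rho\phi(x/\rho),\qquad g(x,\rho)=\partial_\rho U=\phi(x/\rho)-\langle x/\rho,\nabla\phi(x/\rho)\rangle .$$
The assumptions give $h\le U\le h+v\rho$, $\nabla_xU\in\Omega$ and $0\le g\le v$. They also give $0\le\langle\lambda,\nabla_x^2U\lambda\rangle\le g/\rho$ for $\|\lambda\|\le1$. We use the classical integral
$$\int_0^\infty\exp\Big(-\frac{\rho^2+b^2}{2\kappa\rho}\Big)\frac{d\rho}{\sqrt{2\pi\kappa\rho}}=e^{-b/\kappa},\qquad b\ge0.\tag{4}$$

*Definition of $F$.* For $z>h(x)$ let
$$I(x,z)=\int_0^\infty\exp\Big(\frac{U(x,\rho)+C\rho-\rho^2/2-z}{\kappa\rho}\Big)\frac{d\rho}{\sqrt{2\pi\kappa\rho}} .$$
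With $b=\sqrt{2(z-h(x))}$, Eq. (4) gives $e^{(C-b)/\kappa}\le I\le e^{(v+C-b)/\kappa}$. Since $I$ is continuous and strictly decreasing in $z$, the equation $I(x,z)=1$ has a unique solution $z=F(x)$. At this solution $C\le b\le v+C$, which is the claimed bound on $F-h$.

Locally uniformly on $\{z>h(x)\}$, the integrand and its first two derivatives in $(x,z)$ are bounded by a sum of powers of $\rho$ times $e^{-a/\rho-\rho/(2\kappa)}$, for some $a>0$. We may therefore differentiate under the integral. By the implicit function theorem, $F$ is twice continuously differentiable.

Fix $x$. Let $\Phi(\rho)$ be the exponent in $I(x,F(x))$, and put $J_q=\int_0^\infty e^{\Phi}\rho^{-q}d\rho$.

*The exponent is non-positive.* Fix $\rho_0$, and let $\omega_0=\nabla\phi(x/\rho_0)$ and $g_0=g(x,\rho_0)$. Convexity of $\phi$ gives
$$U(x,\rho)\ge\langle\omega_0,x\rangle+g_0\rho\qquad\text{for all }\rho>0,$$
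with equality at $\rho_0$. Put $b_0=\sqrt{2(F(x)-\langle\omega_0,x\rangle)}$. Eq. (4) yields $1=I(x,F(x))\ge e^{(g_0+C-b_0)/\kappa}$, so $g_0+C\le b_0$. Hence
$$\kappa\rho_0\Phi(\rho_0)=(g_0+C)\rho_0-\tfrac12(\rho_0^2+b_0^2)\le-\tfrac12(\rho_0-b_0)^2\le0 .$$

*Derivatives of $F$.* Differentiating $I(x,F(x))=1$ gives
$$J_{3/2}\nabla F=\int_0^\infty e^\Phi\rho^{-3/2}\,\nabla_xU\,d\rho,$$
so $\nabla F\in\Omega$. Let primes denote derivatives in $x$ along a direction $\lambda$ with $\|\lambda\|\le1$. A second differentiation gives
$$J_{3/2}F''=\int_0^\infty e^\Phi\rho^{-5/2}\Big(\rho U''+\frac{(U'-F')^2}{\kappa}\Big)d\rho .$$
This is non-negative, so $F\in\mathcal C$. Since $\rho U''\le g$ and $|U'-F'|\le D$,
$$J_{3/2}F''\le\int_0^\infty e^\Phi\rho^{-5/2}\big(g+D^2/\kappa\big)\,d\rho.\tag{5}$$

By definition, $\partial_\rho(\kappa\rho\Phi)=g+C-\rho$. As $\Phi\le0$, this implies $g\le\rho-C+\kappa\rho\,\partial_\rho\Phi$. Integration by parts, with vanishing boundary terms, gives $\int_0^\infty e^\Phi\rho^{-3/2}\partial_\rho\Phi\,d\rho=\frac32J_{5/2}$. Substituting into Eq. (5),
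$$J_{3/2}F''\le J_{3/2}+\Big(\frac{3\kappa}2+\frac{D^2}\kappa-C\Big)J_{5/2}=J_{3/2}.$$
Thus $F$ is 1-smooth. ∎

## 5 Analysis

Our first theorem limits the improvement over Eq. (2) that any learner can achieve.

**Theorem 1** *For every compact convex $\Omega\subset\mathbb R^n$ and every norm,*
$$V^2\ \le\ B^2\ \le\ V^2+V\min\{V,\ 2\sqrt6\,D\}.$$
*Consequently, as $T\to\infty$ with the game fixed, every learner has worst-case regret at least $(\max\{B-\sqrt6D,\ B/\sqrt2\}-o(1))\sqrt T$.*

**Proof** Eq. (2) and Lemma 1(a) give $V\le B$. Take $\phi$ from Lemma 1(b) and put $v=\phi(0)$. By convexity the right-hand side of Eq. (3) is at most $v$. So $\phi$ is $v$-smooth, and Eq. (1) gives $B^2\le2v^2$. Applying Eq. (1) to the function of Lemma 2 gives
$$B^2\le(v+C)^2-C^2=v^2+2\sqrt6Dv .$$
Now let $v\to V$. ∎

Next we show that the remaining gap cannot be closed by a better analysis of the template or by a more aggressive dual update.

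**Theorem 2** *Fix the game. The infimum of the worst-case regret of the template, over all complexity functions, all $c>0$ and all permitted updates, is $(B+o(1))\sqrt T$. These choices may depend on $T$, and $f$ need not be normalized.*

**Proof** The upper bound is Eq. (2). For the lower bound, let the environment play $\lambda_1,\lambda_2,\dots$, with offsets $b_i$. Trials with $\lambda_i=0$ force $\mu_i=0$ and can be ignored. The dual objective is finite only if $\mu_i=c\alpha_i\lambda_i$ with $\alpha_i\in[0,1]$, and then
$$\mathcal D=-f^*\Big(c\sum_i\alpha_i\lambda_i\Big)+c\sum_i\alpha_ib_i .$$
This is strictly increasing in each $\alpha_i$, because $b_i>h(\lambda_i)$. The basic update sets $\alpha_t=1$. By induction, every permitted update therefore sets $\alpha_1=\dots=\alpha_t=1$.

Put $\epsilon=T^{-1/2}$, $x_t=\epsilon\sum_{i\le t}\lambda_i$ and $F_T(x)=(\epsilon/c)f^*(cx/\epsilon)$. Then $F_T\in\mathcal C$, $F_T(0)=0$ and $\omega_t=\nabla F_T(x_{t-1})$. Moreover,
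$$\epsilon\max_\omega\mathrm{Reg}_T(\omega)=h(x_T)-F_T(x_T)+\sum_td_t,\tag{6}$$
where $d_t=F_T(x_t)-F_T(x_{t-1})-\langle\omega_t,x_t-x_{t-1}\rangle\ge0$.

Suppose that the worst-case regret is at most $M\sqrt T$ for infinitely many $T$. The functions $F_T$ are uniformly Lipschitz, so along a subsequence they converge to some $F\in\mathcal C$ with $F(0)=0$.

Fix $A>0$, and let $\|x\|,\|y\|\le A$ and $\|\lambda\|\le1$. The environment can move to $x$, make $n_T=\lfloor(T-3A\sqrt T-2)/2\rfloor$ round trips between $x$ and $x+\epsilon\lambda$, and finish at $y$. Eq. (6) gives
$$0\le n_T\,\epsilon\,\langle\nabla F_T(x+\epsilon\lambda)-\nabla F_T(x),\lambda\rangle\le M-h(y)+F_T(y).$$
Hence $R=\sup(h-F)$ lies in $[0,M]$.

Take $s>2(M-R)$ and choose $y$ with $2(M-h(y)+F(y))<s$. For every $A\ge\|y\|$ and all large $T$ in the subsequence, the inner product above is at most $s\epsilon$, uniformly in $x$ and $\lambda$. Summing this bound over $k$ consecutive steps gives, whenever $\|x\|+k\epsilon\le A$,
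$$F_T(x+k\epsilon\lambda)+F_T(x-k\epsilon\lambda)-2F_T(x)=\int_0^{k\epsilon}\big\langle\nabla F_T(x+r\lambda)-\nabla F_T(x+(r-k\epsilon)\lambda),\lambda\big\rangle dr\le s(k\epsilon)^2 .$$
In the limit, $F(x+\lambda)+F(x-\lambda)-2F(x)\le s\|\lambda\|^2$ for all $x,\lambda\in\mathbb R^n$. Every Gaussian smoothing of $F$ is thus $s$-smooth, and Eq. (1) gives $B^2\le2sR$. Letting $s\downarrow2(M-R)$, we obtain $B^2\le4R(M-R)\le M^2$. ∎

## 6 Application to Competitor-Dependent Bounds

Eq. (2) charges each competitor according to its own complexity. Call a bounded function $P:\Omega\to\mathbb R_+$ *achievable* if some learner guarantees $\mathrm{Reg}_T(\omega)\le(P(\omega)+o(1))\sqrt T$, uniformly over competitors and loss sequences. We show that a single complexity function accounts for every such guarantee to leading order, when $c$ is tuned to the competitor.

**Theorem 3** *For every bounded achievable $P$ there is a normalized $f$ such that, for all $\omega\in\Omega$,*
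$$\sqrt{2f(\omega)}\le P(\omega)+4D+2D\sqrt{\ln(2+P(\omega)/D)} .$$

**Proof** Rescale so that $D=1$. Let $k$ range over the integers in $[1,\sup P+1]$ for which $\{P\le k\}$ is non-empty. Let $\Omega_k$ be the closed convex hull of this set. Its support function is at most $h_P+k$, and $\mathcal V(h_P)\le0$ by Lemma 1(a). The game on $\Omega_k$ therefore has minimax constant at most $k$. By Theorem 1 there is a normalized $f_k\le(k+3)^2/2$ on $\Omega_k$. (If $\Omega_k$ is a point, take $f_k=0$.)

Let $\beta_k\in(0,1)$, $L_k=2\ln(k+1)$ and $F_k(x)=f_k^*((1-\beta_k)x)/(1-\beta_k)$. Define $F$ by
$$\sum_k\exp\big(\beta_k(F_k(x)-F(x))-L_k\big)=1 .$$
Let $\pi_k$ be probabilities proportional to $\beta_k$ times the $k$th summand. Differentiating as in Lemma 2 gives
$$\nabla F=\sum_k\pi_k\nabla F_k\in\Omega,\qquad F''=\sum_k\pi_k\big(F_k''+\beta_k(F_k'-F')^2\big)\in[0,1].$$
We also have $F\ge F_k-L_k/\beta_k$, and $F(0)\le0$ because $\sum_ke^{-L_k}<1$. So $f=F^*+F(0)$ is normalized, and on $\Omega_k$
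$$f\le\frac{(k+3)^2}{2(1-\beta_k)}+\frac{L_k}{\beta_k}.$$
The best $\beta_k$ gives $\sqrt{2f}\le k+3+\sqrt{2L_k}$ there. Take $k=\lfloor P(\omega)\rfloor+1$. ∎

## 7 The Game of Commitment

We now show that the additive terms in Theorems 1 and 3 have the right order. On $\Omega=[-1,1]$ we have $B=1$ and $V=\sqrt{2/\pi}$, a gap of about $0.101D$. One might expect $(B-V)/D$ to vanish when $V/D$ is large. In the following games it is larger than on the interval.

**Theorem 4** *Let $M>0$ be arbitrary.*

*(a) There is a game with $V\ge MD$ and $B\ge V+0.11D$.*

*(b) There are a game and a bounded achievable $P\ge MD$ such that every normalized $f$ satisfies, at some $\omega\in\Omega$,*
$$\sqrt{2f(\omega)}\ge P(\omega)+\tfrac{D}{20}\sqrt{\ln(P(\omega)/D)} .$$

The games have two stages, and the outcome of the first determines where the second is played. With a fixed horizon, a random environment must divide its time between the stages before it sees a signal produced in the second. A complexity function must also withstand martingales that prolong the second stage in response to the signal.

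Let $K$ be a large integer and $N=K^6$. In this section $o(1)$ refers to $K\to\infty$. Let $y$ range over $m$ labels, where $2\le m\le K^{1/10}$. Fix $a_y,b_y\in[K/2,2K]$ and put $p_y=(a_y^2+b_y^2)^{1/2}$.

A vector has a block $x^0\in\mathbb R^N$ and, for each $i\in\{\pm1\}^N$, a block $(x^i,s^i)\in\mathbb R^N\times\mathbb R^m$. Its norm is
$$\|x^0\|_1+\sum_i\max\{\|x^i\|_1,\|s^i\|_\infty\}.$$
For $i,j\in\{\pm1\}^N$, let $\omega(i,j,y)$ equal $a_yi/\sqrt N$ in block $0$, equal $(b_yj/\sqrt N,e_y)$ in block $i$, and vanish elsewhere. Here $e_y$ is a standard basis vector. Let $\Omega$ be the convex hull of these points. Then $2\le D\le2+4K/\sqrt N$.

**Lemma 3** *Let $X$ be a simple martingale whose integrand takes values in the vertices of the unit ball. There are a stopping time $\sigma$, a number $\theta\in[0,1]$ determined at time $\sigma$, and random variables $Y_y$ and $Z\ge0$ such that, for all $i,j,y$,*
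$$\langle\omega(i,j,y),X_1\rangle\le\max\left\{a_y\sqrt\theta+b_y\sqrt{1-\theta}+Y_y,\ \ p_y-\tfrac14\sqrt K\right\}+Z .$$
*Each $Y_y$ is the increment after $\sigma$ of a continuous martingale, with quadratic variation at most $1-\theta$. Moreover, $\mathbb EZ=o(1)$ uniformly in $X$.*

The proof is in Appendix A. The next lemma bounds complexity functions from below.

**Lemma 4** *Let $z_1,\dots,z_N\in\{\pm1\}^m$ be independent with mean zero, and put $G=\sum_kz_k/\sqrt N$. Let $y$ maximize $G_y$, with ties broken uniformly, and suppose that $\mathbb Ea_y=K$. Let $b$ be the smallest of the numbers $b_{y'}$. There is a random point $\omega=\omega(i,j,y)$ such that every normalized $f$ satisfies*
$$2\,\mathbb Ef(\omega)\ge K^2+\mathbb Eb_y^2+2b\,\mathbb EG_y .$$

**Proof** We build a discrete martingale in three phases.

1. Move the coordinates of block $0$, one at a time, to $Ki_k/\sqrt N$, where $i$ is uniform.
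2. In block $i$, make the $N$ steps $(b/\sqrt N)(\pm e_k,z_k)$ with independent uniform signs, and determine $y$.
3. Move each coordinate $x^i_k$ by a mean-zero step from $\pm b/\sqrt N$ to a value $b_yj_k/\sqrt N$, where $j_k\in\{\pm1\}$. This step has conditional variance $(b_y^2-b^2)/N$.

Let $x$ be the final point. The expected sum of the squared norms of the steps is $K^2+\mathbb Eb_y^2$. Since $f^*$ is 1-smooth and $f^*(0)=0$, we get $\mathbb Ef^*(x)\le(K^2+\mathbb Eb_y^2)/2$. Also $\langle\omega,x\rangle=Ka_y+b_y^2+bG_y$. Take expectations in $f(\omega)\ge\langle\omega,x\rangle-f^*(x)$. ∎

**Proof of Theorem 4(a)** Use the labels $y=\pm1$, with
$$a_y=K(1+\delta y),\qquad b_y=K(1-\delta y),\qquad K\delta^2=\sqrt{\pi/8},\quad \delta>0.$$
Apply Lemma 4 with $z_k=\pm(1,-1)$. Then $y$ is uniform and $\mathbb EG_y\to\sqrt{2/\pi}$. Hence $B^2\ge2K^2+K(\sqrt{\pi/8}+2\sqrt{2/\pi}-o(1))$, which gives
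$$B\ge\sqrt2K+\frac1{\sqrt\pi}+\frac{\sqrt\pi}8-o(1).\tag{7}$$

To bound $V$, apply Lemma 3 and condition on the past at time $\sigma$. Put $u=\sqrt\theta-\sqrt{1-\theta}$ and $\bar Y=\max_y|Y_y|$, so that $\mathbb E\bar Y^2\le2$. Then $h(X_1)\le\max\{H,H'\}+Z$, where $H'=\sqrt2K-\sqrt K/4+O(1)$ is a constant and
$$H=K\sqrt{2-u^2}+\tfrac12(Y_1+Y_{-1})+\left|K\delta u+\tfrac12(Y_1-Y_{-1})\right| .$$
Note that $\sqrt{2-u^2}\le\sqrt2-u^2/\sqrt8$.

If $|u|>K^{-1/3}$, then $\max\{H,H'\}\le\sqrt2K-K^{1/3}/4+\bar Y$ for large $K$. Its expectation is then at most $\sqrt2K$.

If $|u|\le K^{-1/3}$, then $H\ge\sqrt2K-K^{1/3}-\bar Y$. So $\max\{H,H'\}\le H+[\bar Y-\sqrt K/5]_+$ for large $K$, and the last term has expectation $o(1)$. In this case the quadratic variation of $(Y_1-Y_{-1})/2$ is at most $1-\theta\le r^2$, where $r^2=\frac12+K^{-1/3}$. This increment can thus be represented as a Brownian motion stopped by time $r^2$, and Jensen's inequality gives
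$$\mathbb EH\le\sqrt2K-Ku^2/\sqrt8+\mathbb E|K\delta u+r\gamma| .$$
The even function $a\mapsto\mathbb E|a+r\gamma|$ has second derivative at most $\sqrt{2/\pi}/r\le2/\sqrt\pi$. Therefore
$$\mathbb E|K\delta u+r\gamma|\le r\sqrt{2/\pi}+K^2\delta^2u^2/\sqrt\pi=r\sqrt{2/\pi}+Ku^2/\sqrt8 .$$

The two cases give $V\le\sqrt2K+1/\sqrt\pi+o(1)$. By Eq. (7), $(B-V)/D\ge\sqrt\pi/16-o(1)$, and $\sqrt\pi/16>0.11$. Finally, $V\ge B/\sqrt2\to\infty$. ∎

**Proof of Theorem 4(b)** Take $m=\lfloor K^{1/10}\rfloor$, $a_y=K$ and $b_y=K(1+y/m)$ for $y=1,\dots,m$. Let $P$ be the largest convex function on $\Omega$ with $P(\omega(i,j,y))\le p_y+2$ for all $i,j,y$. Then $K\le P\le3K$ and
$$h_P(x)=\max_{i,j,y}\big(\langle\omega(i,j,y),x\rangle-p_y-2\big).$$

In Lemma 3 write $\sqrt\theta=\cos\alpha$ with $\alpha\in[0,\pi/2]$. Then $a_y\sqrt\theta+b_y\sqrt{1-\theta}=p_y\cos(\alpha-\alpha_y)$, where the angles $\alpha_y=\arctan(1+y/m)$ are at least $1/(5m)$ apart. Let $y^\star$ index an angle nearest to $\alpha$. This label is determined at time $\sigma$. Every other label has $|\alpha-\alpha_y|\ge1/(10m)$, and so $p_y\cos(\alpha-\alpha_y)\le p_y-\sqrt K/4$ for large $K$. Hence
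$$h_P(X_1)+2\le|Y_{y^\star}|+\Big[\max_y|Y_y|-\tfrac14\sqrt K\Big]_++Z .$$
Since $[a-t]_+\le a^2/(4t)$ for $t>0$, the right-hand side has expectation at most $1+m/\sqrt K+o(1)<2$. By Lemma 1(a), $P$ is achievable.

Now apply Lemma 4 with $z_k$ uniform on $\{\pm1\}^m$. The coordinates of $G$ are independent, and each is within $O(N^{-1/2})$ of a standard normal in Wasserstein distance. Thus $\mathbb EG_y\ge\sqrt{\ln m}$ for large $K$. For every normalized $f$, some point $\omega=\omega(i,j,y)$ therefore satisfies
$$2f(\omega)\ge p_y^2+2K\sqrt{\ln m}\ge\Big(p_y+\tfrac13\sqrt{\ln m}\Big)^2,$$
where we used $p_y\le\sqrt5K$. It follows that
$$\sqrt{2f(\omega)}-P(\omega)\ge(1-o(1))\sqrt{(\ln K)/90}.$$
This exceeds $\frac D{20}\sqrt{\ln(P(\omega)/D)}=(1+o(1))\sqrt{(\ln K)/100}$ for large $K$. ∎

## 8 Related Work and Discussion

The closest results concern the universality of regularization. Building on Pisier's renorming theorem [4], Srebro, Sridharan and Tewari [2] proved that mirror descent is within a factor $O(\log T)$ of minimax in symmetric games. Gatmiry, Schneider and Jegelka [3] replaced this factor by an unspecified constant, in the same asymptotic regime as ours. Theorem 1 gives the factor $\min\{\sqrt2,\ 1+\sqrt6D/V\}$ and does not require $\Omega$ to be symmetric. Agreement of the leading constants was known in particular games, such as prediction with many experts [5] and Euclidean balls [6]. Samakhoana and Grimmer [7] study the equivalent of $B$ for the simplex as a smoothing problem.

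Several of our tools come from earlier work. Lemma 1 is a version of known limit theorems for controlled martingales [8, 9], and its proof uses Nisio's semigroup construction. The round trips in Theorem 2 extend the looping adversary that Gravin, Peres and Sivan [10] used against multiplicative weights. Mixing over horizons appears in [11], mixing over learning rates in [12], and separate temperatures for separate experts in [13]. Lemma 2 combines ideas of this kind with convexity in $\rho$, which bounds the exponent and so avoids a logarithmic penalty. Achievable competitor-dependent bounds, and their analysis through level sets, were studied in [14].

The bound of [1] needs only the *average* squared norm of the sub-gradients to be at most one. Theorem 1 thus also shows that giving the environment this extra freedom raises the asymptotic minimax constant by at most $\sqrt6D$.

Our results take $T\to\infty$ for a fixed game, and we make no claim that the complexity function can be computed efficiently. Two numerical constants remain open. The supremum of $(B-V)/D$ over all games lies in $[\sqrt\pi/16,\sqrt6]$, and the supremum of $B/V$ lies in $[\sqrt{\pi/2},\sqrt2]$.

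## A Technical Proofs

**Proof of Lemma 1** Define $Q_s\psi(x)=\max_{\|\lambda\|\le1}\mathbb E\psi(x+\sqrt s\,\gamma\lambda)$. These operators preserve $\mathcal C$, are monotone, and do not expand uniform distances. They also satisfy $Q_{s+s'}\psi\le Q_sQ_{s'}\psi$. For $\psi=h_P$ let
$$u(\cdot,t)=\sup_{t_1+\dots+t_k=t}Q_{t_1}\cdots Q_{t_k}\psi .$$
By backward induction $u(0,1)=\mathcal V(\psi)$. The function $u$ is finite because $\psi$ is Lipschitz and the martingales have bounded variance, and $u(\cdot,t)\in\mathcal C$.

Refining a partition increases the composition. By uniform Lipschitz continuity, $u(\cdot,t)$ is thus the pointwise limit of an increasing sequence of compositions. Monotone convergence gives $Q_su(\cdot,t)\le u(\cdot,t+s)$.

Let $u_\eta(x,t)=\mathbb Eu(x+\eta\Gamma,t)$, where $\Gamma$ is standard normal in $\mathbb R^n$. For fixed $\eta>0$, the second and third derivatives of $u_\eta$ in $x$ are bounded uniformly in $(x,t)$. For $\|\lambda\|\le1$,
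$$\mathbb Eu_\eta(x+\sqrt s\,\gamma\lambda,t)\le u_\eta(x,t+s).\tag{8}$$

(a) Let $\epsilon=T^{-1/2}$. For the lower bound, fix a partition of $[0,1]$ and split the trials into blocks of lengths $\lfloor t_iT\rfloor$, playing $0$ on leftover trials. In each block the environment chooses $\lambda$ and plays $\pm\lambda$ with independent uniform signs. Against any learner the expected payoff is $\mathbb E\psi(x_T)$, where $x_T$ is $\epsilon$ times the sum of the vectors played. By the central limit theorem in Wasserstein distance, the operator describing the best choice of $\lambda$ in block $i$ converges to $Q_{t_i}$, uniformly on $\mathcal C$. The lower limit of the minimax value is therefore at least $u(0,1)$.

For the upper bound, let $-\lambda_t$ be a sub-gradient of $\ell_t$ at $\omega_t$, and put $x_t=\epsilon\sum_{i\le t}\lambda_i$. Predict $\omega_t=\nabla u_\eta(x_{t-1},1-t/T)$. Comparing the Taylor expansions for the steps $\epsilon\lambda_t$ and $\epsilon\gamma\lambda_t$, and using Eq. (8), we get
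$$u_\eta(x_t,1-t/T)\le u_\eta(x_{t-1},1-(t-1)/T)+\epsilon\langle\omega_t,\lambda_t\rangle+O(\epsilon^3).$$
Sum over $t$, and use $\mathrm{Reg}_T(\omega)\le\sum_t\langle\omega-\omega_t,\lambda_t\rangle$ and $u_\eta(\cdot,0)\ge\psi$. The payoff is at most $u_\eta(0,1)+O(\epsilon)$. Let $T\to\infty$ and then $\eta\to0$.

(b) Take $\psi=h$ and $\phi=u_\eta(\cdot,1)$. Then $\phi\ge h$, and $\phi(0)\to V$ as $\eta\to0$. Homogeneity of $h$ gives $u(x,\rho^2)=\rho u(x/\rho,1)$. For $\rho\ge1$, convexity then gives
$$u_\eta(x,\rho^2)=\rho\,\mathbb Eu(x/\rho+\eta\Gamma/\rho,1)\le\rho\phi(x/\rho).$$
By Eq. (8), $\mathbb E\phi(x+\sqrt s\,\gamma\lambda)\le\sqrt{1+s}\,\phi(x/\sqrt{1+s})$. The two sides agree at $s=0$, and comparing their right derivatives gives Eq. (3). ∎

**Proof of Lemma 3** At each moment exactly one block moves. Write the blocks of $X$ as $X^0$ and $(X^i,S^i)$, and let $\tau_i(t)$ be the time spent in block $i$ up to time $t$. Including block $0$, these times sum to $t$. The quadratic variations of the coordinates of $X^i$ sum to $\tau_i$, and each $S^i_y$ has quadratic variation $\tau_i$.

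We first show that, simultaneously for all blocks and times,
$$\|X^i_t\|_1/\sqrt N\le\sqrt{\tau_i(t)}+Z_0,\qquad\text{where }\mathbb EZ_0\le3/K^2.\tag{9}$$
Let $\chi_a(z)$ equal $z^2/(2a)$ for $|z|\le a$ and $|z|-a/2$ otherwise. Then $|z|\le\chi_a(z)+a/2$ and $|\chi_a'|\le1$, and $\chi'_a$ is $(1/a)$-Lipschitz. Applying Itô's formula to each coordinate with $a=\alpha/\sqrt N$ gives
$$\frac{\|X_t^i\|_1}{\sqrt N}\le\frac\alpha2+\frac{\tau_i(t)}{2\alpha}+\frac{M_t^{i,\alpha}}{\sqrt N},$$
where $M^{i,\alpha}$ is a martingale with quadratic variation at most $\tau_i$.

Let $\alpha$ range over the multiples of $K^{-2}$ in $(0,1]$. The smallest such $\alpha\ge\sqrt{\tau_i(t)}$ makes the first two terms at most $\sqrt{\tau_i(t)}+1/(2K^2)$. By Doob's inequality,
$$\mathbb E\sum_{i,\alpha}\sup_t(M_t^{i,\alpha})^2\le4K^2 .$$
Since $\sqrt N=K^3$, Eq. (9) follows.

Put $w=K^{-1/2}$. Let $\sigma$ be the first time at which some block $i^\star\ne0$ has $\tau_{i^\star}=w$. Set $\theta=\tau_0(\sigma)$ and $Y_y=S^{i^\star}_y(1)-S_y^{i^\star}(\sigma)$. If there is no such time, set $\sigma=1$ and $Y_y=0$. The quadratic variation of $Y_y$ is at most $1-\sigma\le1-\theta$.

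*The block $i^\star$.* Split $X^0$ and $S^{i^\star}$ at time $\sigma$. Eq. (9) and $\tau_{i^\star}(1)\le1-\theta$ give
$$\langle\omega(i^\star,j,y),X_1\rangle\le a_y\sqrt\theta+b_y\sqrt{1-\theta}+Y_y+4KZ_0+Z_1+Z_2,$$
where
$$Z_1=\frac{2K}{\sqrt N}\big|\langle i^\star,X_1^0-X_\sigma^0\rangle\big|,\qquad Z_2=\max_{i,y}|S_y^i(\sigma)| ,$$
and $Z_1=0$ if $i^\star$ does not exist. Since $i^\star$ is determined at time $\sigma$, we have $\mathbb EZ_1\le2K/\sqrt N$. By the Burkholder–Davis–Gundy inequality,
$$\mathbb EZ_2^4=O\Big(m\sum_{i\ne0}\mathbb E\tau_i(\sigma)^2\Big)=O(mw)=o(1).$$

*The other blocks.* Let $\bar S=\max_{i,y}|S^i_y(1)|$, so that $\mathbb E\bar S^2\le m$. By Eq. (9),
$$\langle\omega(i,j,y),X_1\rangle\le a_y\sqrt{\tau_0(1)}+b_y\sqrt{\tau_i(1)}+\bar S+4KZ_0 .$$
If $i^\star$ exists and $i\ne i^\star$, the first two terms sum to at most $p_y\sqrt{1-w}$. If $i^\star$ does not exist, they sum to at most $a_y+2K^{3/4}$. Since $p_y\ge K/\sqrt2$ and $p_y-a_y\ge K/20$, both bounds are at most $p_y-\sqrt K/3$ for large $K$.

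Finally, $Z_3=[\bar S-\sqrt K/12]_+$ has expectation at most $3m/\sqrt K$. The lemma holds with $Z=4KZ_0+Z_1+Z_2+Z_3$. ∎
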